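\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ph}{\varphi}

\title{Optimality of the quantum chi-square, t and F tests:\\ A short proof by Gaussian mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kumagai and Hayashi found optimal tests for eight problems on quantum Gaussian states, by means of a general reduction theorem based on the quantum Hunt-Stein theorem. We prove the optimality of all eight tests without any Hunt-Stein theorem. The modes that carry unknown but irrelevant means are frozen in the state they have under one alternative. This state is a Gaussian mixture of states with smaller number parameters, and that is enough to make each problem classical. The argument also shows that the $\chi^2$ and $F$ tests with unknown means are optimal at every alternative, and not only in the min-max sense. Separately, we give a short direct proof of the general reduction theorem, which removes its completeness assumption.
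\end{abstract}

\section{Introduction}

The $\chi^2$, $t$ and $F$ tests are the standard tools for deciding questions about the mean and the variance of a Gaussian sample. In a bosonic system, the place of the Gaussian distribution is taken by the quantum Gaussian state $\rho_{\theta,N}$, with mean parameter $\theta\in\C$ and number parameter $N>0$. These states do not commute, so an optimal test has to be compared with all joint measurements on the sample.

Kumagai and Hayashi \cite{KH} solved the eight problems of Table 1. Each of their tests applies a linear optical transformation, discards some modes and counts the photons in the others. The main obstacle to proving optimality is that a discarded mode may have an unknown mean, while its state still depends on $N$. They overcome it with a general reduction theorem \cite[Theorem 3.3]{KH}, derived from the quantum Hunt-Stein theorem \cite{Hol,Bog,Oza}. This route uses asymptotically invariant measures, weak compactness and a completeness assumption. The reduced problems are then solved with a further Hunt-Stein argument, properties of Laguerre polynomials and theorems on exponential families. Recent work on thermal parameters \cite{Lah} and on Gaussian shift models \cite{KLY} also removes the unknown means by a Hunt-Stein argument.

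\begin{table}[htb]
\centering\small
\begin{tabular}{|c|c|c|c|l|}\hline
Problem & State & Known & $H_0$ & Optimality\\ \hline\hline
(H-1) & $\rho_{\theta,N}^{\otimes n}$ & $N$ & $|\theta|\le R_0$ & UMP min-max\\
(H-2) & $\rho_{\theta,N}^{\otimes n}$ & -- & $\theta=0$ & UMP unbiased min-max\\
(H-3) & $\rho_{\theta,N}^{\otimes m}\otimes\rho_{\eta,N}^{\otimes n}$ & $N$ & $\theta=\eta$ & UMP min-max\\
(H-4) & $\rho_{\theta,N}^{\otimes m}\otimes\rho_{\eta,N}^{\otimes n}$ & -- & $\theta=\eta$ & UMP unbiased min-max\\ \hline
(H-5) & $\rho_{\theta,N}^{\otimes n}$ & $\theta$ & $N\le N_0$ & UMP\\
(H-6) & $\rho_{\theta,N}^{\otimes n}$ & -- & $N\le N_0$ & UMP$^\dagger$\\
(H-7) & $\rho_{\theta,M}^{\otimes m}\otimes\rho_{\eta,N}^{\otimes n}$ & $\theta,\eta$ & $M=N$ & UMP unbiased\\
(H-8) & $\rho_{\theta,M}^{\otimes m}\otimes\rho_{\eta,N}^{\otimes n}$ & -- & $M=N$ & UMP unbiased$^\dagger$\\ \hline
\end{tabular}
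\caption{The eight problems, with $R_0\ge0$ and $N_0>0$. The alternative $H_1$ is the negation of $H_0$. In (H-1)--(H-4) the tested parameter is $|\theta|$ or $|\theta-\eta|$, and all other unknowns are disturbance parameters. For the entries marked $\dagger$, only the min-max version is stated in \cite{KH}.}
\end{table}

We show that no invariant test has to be constructed. Fix a competing test and one alternative, and freeze the discarded modes in their state under that alternative. What remains is a classical test function of the photon counts. The frozen state is a mixture of the states that the discarded modes can have at any smaller number parameter. Hence the test function inherits level and unbiasedness for all small number parameters. Nothing more is needed, because a power series is determined by its values near the origin. This proves all of Table 1 (Theorem \ref{main}), that is, the optimality results in Sections 4--8 of \cite{KH}.

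The tests and the normal forms of the states are taken from \cite{KH}. The mixing step adapts the least favorable prior of Lehmann and Stein \cite{LS} for the variance of a normal sample. Conditioning on a total count and comparing signs are classical techniques \cite[Chapters 3 and 4]{LR}, and we prove what we need of them. Our contribution is the observation that this one freezing step suffices for all eight quantum problems.

The general reduction theorem is thus not needed for the Gaussian results. Since it has its own interest, we prove it too (Theorem \ref{red}), by applying an invariant mean directly to the rejection probabilities. Such averaging is familiar in statistics \cite{BM,Orb} and in operator algebras \cite{Sch}, and we claim no novelty for the device.

Section 2 collects the facts on Gaussian states. Section 3 fixes the terminology and proves the reduction theorem. Section 4 defines the tests, states the main theorem and carries out the freezing step. Sections 5 and 6 finish the proof for the mean and the number parameter, and Section 7 concludes.

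\section{Quantum Gaussian states}

Let $\{|k\rangle\}_{k\ge0}$ be the number basis of $L^2(\mathbb R)$, and let $|\xi)=e^{-|\xi|^2/2}\sum_k \xi^k|k\rangle/\sqrt{k!}$ be the coherent vector with label $\xi\in\C$. The \textbf{quantum Gaussian state} is
\[
\rho_{\theta,N}=\int_\C|\xi)(\xi|\,w_N(\xi-\theta)\,d\xi,
\qquad w_N(\xi)=\frac{e^{-|\xi|^2/N}}{\pi N}.
\]
Since $w_L=w_N*w_{L-N}$, we have the mixing identity
\begin{equation}\label{mix}
\rho_{b,L}=\int_\C\rho_{a,N}\,w_{L-N}(a-b)\,da\qquad(0<N<L).
\end{equation}

Two kinds of unitary operators will be used. The mean shift (displacement) by $\theta$ carries $\rho_{a,N}$ to $\rho_{a+\theta,N}$. A real orthogonal matrix $O$ acting on the labels preserves the inner products of $n$-mode coherent vectors, which span a dense subspace, and so it defines a unitary operator. By a change of variables, this operator carries $\bigotimes_j\rho_{\theta_j,N}$ to $\bigotimes_j\rho_{(O\theta)_j,N}$.

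Put $P_{r,N}(k)=\langle k|\rho_{r,N}|k\rangle$ for $r\ge0$. Rotating $\xi$ gives $\langle k|\rho_{re^{i\omega},N}|l\rangle=e^{i\omega(k-l)}\langle k|\rho_{r,N}|l\rangle$. Thus $P_{r,N}$ is the photon number distribution for every phase $\omega$, and
\begin{equation}\label{phase}
\frac1{2\pi}\int_0^{2\pi}\rho_{re^{i\omega},N}\,d\omega=\sum_kP_{r,N}(k)|k\rangle\langle k|.
\end{equation}
In particular, $\rho_{0,N}$ is diagonal. The distribution $P_{r,N}$ is well known \cite{Lac}. In the following form, its monotonicity is a standard total positivity computation \cite{Kar}.

\begin{lem}\label{count}
With $q_N=N/(N+1)$,
\begin{equation}\label{law}
P_{r,N}(k)=(1-q_N)\,q_N^k\,e^{-r^2/N}\,h_k\Big(\frac{r^2}{N(N+1)}\Big),
\qquad h_k(x)=\sum_{j\ge0}\binom{k+j}{j}\frac{x^j}{j!}.
\end{equation}
If $r\ge R\ge0$, then $P_{r,N}(k)/P_{R,N}(k)$ is nondecreasing in $k$.
\end{lem}

\begin{proof}
By definition,
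\[
P_{r,N}(k)=\frac{e^{-r^2/N}}{\pi N\,k!}\int_\C|\xi|^{2k}e^{-|\xi|^2/q_N}e^{r\xi/N}e^{r\bar\xi/N}\,d\xi .
\]
Expand the last two exponentials. Only the terms with equal powers of $\xi$ and $\bar\xi$ survive, and $\int|\xi|^{2l}e^{-|\xi|^2/q}d\xi=\pi\,l!\,q^{l+1}$ gives (\ref{law}).

If $b_j$ are the coefficients of $h_k$, those of $h_{k+1}$ are $b_j(1+\frac{j}{k+1})$. So for $y\ge x\ge0$,
\[
h_{k+1}(y)h_k(x)-h_{k+1}(x)h_k(y)=\sum_{i<j}\frac{j-i}{k+1}\,b_ib_j\,(y^jx^i-y^ix^j)\ge0 .\qedhere
\]
\end{proof}

\section{Quantum hypothesis testing}

\subsection{Formulation}

Consider states $\rho_{\theta,\xi}$ and hypotheses $H_0:\theta\in\Theta_0$ and $H_1:\theta\in\Theta_1$, where $\xi$ is a disturbance parameter. A \textbf{test} is an operator $0\le T\le I$, and it rejects $H_0$ with probability $\Tr T\rho_{\theta,\xi}$. Under $H_1$ this probability is called the power. Fix $\alpha\in(0,1)$. A test has \textbf{level} $\alpha$ if its rejection probability is at most $\alpha$ on $H_0$. It is \textbf{unbiased} if, in addition, its power is at least $\alpha$ on $H_1$.

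A test with level $\alpha$ is \textbf{UMP} if it maximizes the power at every alternative among such tests. It is \textbf{UMP min-max} if it maximizes $\inf_\xi\Tr T\rho_{\theta,\xi}$ for every $\theta\in\Theta_1$. The unbiased versions are defined in the same way within the class of unbiased tests. A UMP (unbiased) test is also UMP (unbiased) min-max.

\subsection{The general reduction theorem}

Nothing in this subsection is used later. Recall that a locally compact group $G$ is amenable if it has an invariant mean \cite{Gre}. This is a positive linear functional $\mu$ on the bounded continuous functions on $G$ such that $\mu(1)=1$ and $\mu(f(\,\cdot\,g_0))=\mu(f)$ for all $g_0\in G$.

\begin{thm}\label{red}
Let $\rho^{(1)}_{\theta,\xi_1}$, $\rho^{(2)}_{\xi_2}$ and $\rho^{(3)}_{\theta,\xi_1,\xi_3}$ be states on $\cH_1$, $\cH_2$ and $\cH_3$, and let $U$ be a unitary operator on $\cH_1\otimes\cH_2\otimes\cH_3$. Let $V$ be a continuous irreducible projective unitary representation of an amenable group $G$ on $\cH_3$. Assume covariance: for each $\theta$, conjugation by $I\otimes V_g$ maps the family $\{\rho^{(1)}_{\theta,\xi_1}\otimes\rho^{(3)}_{\theta,\xi_1,\xi_3}\}_{\xi_1,\xi_3}$ into itself.

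Then $T$ is UMP (unbiased) min-max with level $\alpha$ for $\{\rho^{(1)}_{\theta,\xi_1}\}$ if and only if $U^*(T\otimes I\otimes I)U$ is so for
\[
\{U^*(\rho^{(1)}_{\theta,\xi_1}\otimes\rho^{(2)}_{\xi_2}\otimes\rho^{(3)}_{\theta,\xi_1,\xi_3})U\}.
\]
If the third system is absent, the equivalence also holds for UMP (unbiased) tests.
\end{thm}

\begin{proof}
We may take $U=I$. Let $T'$ be a test for the large problem, and fix $\xi_2$. For trace class operators $A$ on $\cH_1$ and $B$ on $\cH_3$, put
\[
\Phi(A,B)=\mu\Big(g\mapsto\Tr T'\big(A\otimes\rho^{(2)}_{\xi_2}\otimes V_gBV_g^*\big)\Big).
\]
This form is bounded and bilinear, so $\Phi(A,B)=\Tr Y_AB$ for a bounded operator $Y_A$. Since $\mu$ is invariant, $Y_A$ commutes with every $V_g$, and it is a scalar by Schur's lemma. Hence $\Phi(A,B)=\Tr(T''A)\Tr B$ for a bounded operator $T''$. It is a test, because $0\le\Phi\le1$ on pairs of states.

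Take $A=\rho^{(1)}_{\theta,\xi_1}$ and $B=\rho^{(3)}_{\theta,\xi_1,\xi_3}$. By covariance, $\Tr T''\rho^{(1)}_{\theta,\xi_1}$ lies between the infimum and the supremum of the rejection probabilities of $T'$ at this $\theta$. So $T''$ inherits level and unbiasedness from $T'$, and its worst-case power is no smaller. In the other direction, $T\otimes I\otimes I$ has the same rejection probabilities as $T$. The two problems therefore have the same optimal value at each $\theta\in\Theta_1$, and $T$ attains it exactly when $T\otimes I\otimes I$ does.

Without the third system, $\Tr T''\rho^{(1)}_{\theta,\xi_1}=\Tr T'(\rho^{(1)}_{\theta,\xi_1}\otimes\rho^{(2)}_{\xi_2})$. As $\xi_2$ is arbitrary, the optimal powers then agree at every alternative.
\end{proof}

\begin{rem}
For non-compact $G$, Theorem 3.3 of \cite{KH} also assumes that the states $\rho^{(1)}\otimes\rho^{(3)}$ separate bounded operators (completeness). Removing this assumption is useful, since it fails in (H-6): there $\rho^{(1)}$ is diagonal in the number basis.

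We have stated covariance for the product family, as the proof in \cite{KH} requires. It holds whenever $V$ moves only $\xi_3$, as in all the applications there. Covariance of $\rho^{(3)}$ alone, with $\xi_1$ allowed to move, is not enough. For a counterexample, take bits $\theta,\xi_1$, the qubit states $|\theta\oplus\xi_1\rangle$ and $|\xi_1\rangle$, and the Pauli representation. The first qubit alone is useless, while the pair reveals $\theta$.
\end{rem}

\section{Reduction to classical tests}

\subsection{One-sided and two-sided test functions}

Let $X$ be a nonnegative integer valued statistic on a countable probability space. A \textbf{test function} is a function on this space with values in $[0,1]$.

The \textbf{one-sided} test function $\ph$ equals $0$ for $X<c$, $\gamma$ for $X=c$, and $1$ for $X>c$. Here $c$ is determined by $P(X>c)<\alpha\le P(X\ge c)$, and $\gamma$ by $\E\ph=\alpha$.

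Suppose next that the space is finite and carries the uniform distribution. A \textbf{two-sided} test function $\ph$ is a function of $X$ which, for some $c_1\le c_2$, equals $0$ for $c_1<X<c_2$, equals $1$ for $X\notin[c_1,c_2]$, and satisfies
\begin{equation}\label{moments}
\E\ph=\alpha,\qquad \E X\ph=\alpha\,\E X.
\end{equation}
To see that one exists, let $Q$ be the quantile function of $X$, and let $J_u=(u,u+1-\alpha)$ for $0\le u\le\alpha$. For each value $j$ of $X$, let $1-\ph(j)$ be the fraction of the interval $\{Q=j\}$ covered by $J_u$. Then $\ph$ has the required shape, $\E\ph=\alpha$, and $\E X(1-\ph)=\int_{J_u}Q$. Since $Q$ is nondecreasing, this integral is at most $(1-\alpha)\E X$ at $u=0$ and at least $(1-\alpha)\E X$ at $u=\alpha$. By continuity, some $u$ gives (\ref{moments}).

\begin{lem}\label{sign}
Let $\psi$ be a test function, and let $f\ge0$ satisfy $\E f(X)<\infty$. Then $\E\psi f(X)\le\E\ph f(X)$ in each of the following cases:
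\begin{enumerate}
\item[(i)] $\ph$ is one-sided, $f$ is nondecreasing and $\E\psi\le\alpha$;
\item[(ii)] $\ph$ is two-sided, $f$ is convex on $\mathbb R$ and $\psi$ satisfies (\ref{moments}).
\end{enumerate}
If $\ph$ is one-sided and $f$ is nonincreasing, then $\E\ph f(X)\le\alpha\,\E f(X)$.
\end{lem}

\begin{proof}
In case (i), let $\ell$ be the constant $f(c)$. In case (ii), let $\ell$ be the line meeting $f$ at $c_1$ and $c_2$, or a supporting line there if $c_1=c_2$. In both cases $(\ph-\psi)(f(X)-\ell(X))\ge0$ everywhere, and $\E(\ph-\psi)\ell(X)\ge0$. Take the expectation of the first inequality and add the second. The last claim follows from $(\ph-\alpha)(f(X)-f(c))\le0$.
\end{proof}

\subsection{The eight tests and the main theorem}

In each problem, a unitary operator $U$ from Section 2 brings the state to the form $\sigma_{a,\nu}\otimes\tau_{z,\nu}$ shown in Table 2. Here $\nu$ stands for $N$ or $(M,N)$. We allow all $m,n\ge1$ and omit tensor powers with exponent zero.

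In (H-5) and (H-7), $U$ shifts the known means to zero. In (H-1), (H-2), (H-6) and (H-8), apply to each sample an orthogonal matrix whose first row is constant and positive. In (H-3) and (H-4), apply to the pooled sample an orthogonal matrix with first two rows
\[
\tfrac{1}{\sqrt{m+n}}(1,\dots,1),\qquad
\sqrt{\tfrac{mn}{m+n}}\,\big(\tfrac1m,\dots,\tfrac1m,-\tfrac1n,\dots,-\tfrac1n\big).
\]
These rows produce $a=(m\theta+n\eta)/\sqrt{m+n}$ and $z=\sqrt{mn/(m+n)}\,(\theta-\eta)$. Finally, reorder the modes.

\begin{table}[htb]
\centering\small
\begin{tabular}{|c|c|c|c|l|}\hline
Problem & Discarded: $\sigma_{a,\nu}$ & Counted: $\tau_{z,\nu}$ & Type & \\ \hline\hline
(H-1) & $\rho_{0,N}^{\otimes(n-1)}$ & $\rho_{z,N}$ & A & $z=\sqrt n\theta$, $R=\sqrt nR_0$\\
(H-2) & -- & $\rho_{z,N}\otimes\rho_{0,N}^{\otimes(n-1)}$ & $t$ & $z=\sqrt n\theta$\\
(H-3) & $\rho_{a,N}\otimes\rho_{0,N}^{\otimes(m+n-2)}$ & $\rho_{z,N}$ & A & $R=0$\\
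(H-4) & $\rho_{a,N}$ & $\rho_{z,N}\otimes\rho_{0,N}^{\otimes(m+n-2)}$ & $t$ & \\ \hline
(H-5) & -- & $\rho_{0,N}^{\otimes n}$ & $\chi^2$ & \\
(H-6) & $\rho_{a,N}$ & $\rho_{0,N}^{\otimes(n-1)}$ & $\chi^2$ & $a=\sqrt n\theta$\\
(H-7) & -- & $\rho_{0,M}^{\otimes m}\otimes\rho_{0,N}^{\otimes n}$ & $F$ & \\
(H-8) & $\rho_{a_1,M}\otimes\rho_{a_2,N}$ & $\rho_{0,M}^{\otimes(m-1)}\otimes\rho_{0,N}^{\otimes(n-1)}$ & $F$ & $a=(\sqrt m\theta,\sqrt n\eta)$\\ \hline
\end{tabular}
\caption{Normal forms. In (H-5)--(H-8) we put $z=0$.}
\end{table}

The parameters $a$, $z$ and $\nu$ vary independently, and the hypotheses involve only $r=|z|$ and $\nu$. Note that \emph{whenever $\nu$ is unknown, every discarded mode has a free mean}.

Let $k$ be the vector of photon counts in the counted modes. Its distribution $p_{r,\nu}(k)=\langle k|\tau_{z,\nu}|k\rangle$ is a product of distributions (\ref{law}), and we write $\E_{r,\nu}$ for the expectation. Let $S$ be the total count, and let $\Omega_s=\{k:S=s\}$. Define $X$ and $\ph$ according to the type:
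\begin{center}\small
\begin{tabular}{clll}
Type & $H_0$ & $X$ & $\ph$\\ \hline
A & $r\le R$ & the single count & one-sided for $p_{R,N}$\\
$t$ & $r=0$ & the count in the first mode & one-sided on each $\Omega_s$\\
$\chi^2$ & $N\le N_0$ & $S$ & one-sided for $p_{0,N_0}$\\
$F$ & $M=N$ & the total count in the $M$-modes & two-sided on each $\Omega_s$
\end{tabular}
\end{center}
Here each nonempty $\Omega_s$ carries the uniform distribution. The test
\[
T_\ph=U^*\Big(I\otimes\sum_k\ph(k)|k\rangle\langle k|\Big)U
\]
rejects with probability $\E_{r,\nu}\ph$, whatever $a$ and the phase of $z$ may be. These are the tests of \cite{KH}, up to the correction in Remark \ref{gamma}.

\begin{thm}\label{main}
In each of the eight problems, $T_\ph$ is unbiased with level $\alpha$. Let $T$ be any test with level $\alpha$, assumed to be unbiased if the type is $t$ or $F$. Then at every alternative $(a^*,r^*,\nu^*)$,
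\begin{equation}\label{goal}
\frac1{2\pi}\int_0^{2\pi}\Tr UTU^*\big(\sigma_{a^*,\nu^*}\otimes\tau_{r^*e^{i\omega},\nu^*}\big)\,d\omega\le\E_{r^*,\nu^*}\ph .
\end{equation}
Consequently, $T_\ph$ has the optimality stated in Table 1.
\end{thm}

The last assertion follows at once from (\ref{goal}). In (H-5)--(H-8), the left side is the power of $T$ itself. In (H-1)--(H-4), it is at least the infimum of the power over the phase, and we take the infimum of both sides over the remaining disturbance parameters. Also, (\ref{goal}) with $T=\alpha I$ shows that $T_\ph$ has power at least $\alpha$. So it remains to prove that $\ph$ has level $\alpha$ and that (\ref{goal}) holds.

\subsection{Freezing the discarded modes}

From now on, fix $T$ and the alternative $(a^*,r^*,\nu^*)$ as in Theorem \ref{main}. Define the test function
\[
\psi(k)=\Tr UTU^*\big(\sigma_{a^*,\nu^*}\otimes|k\rangle\langle k|\big).
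\]

\begin{lem}\label{freeze}
The left side of (\ref{goal}) equals $\E_{r^*,\nu^*}\psi$. Let $(r,\nu)$ be a parameter value of the problem with $\nu\le\nu^*$ componentwise. Then $\E_{r,\nu}\psi\le\alpha$ if $(r,\nu)$ belongs to $H_0$, and $\E_{r,\nu}\psi\ge\alpha$ if $(r,\nu)$ belongs to $H_1$ and $T$ is unbiased.
\end{lem}

\begin{proof}
By (\ref{phase}),
\[
\E_{r,\nu}\psi=\frac1{2\pi}\int_0^{2\pi}\Tr UTU^*\big(\sigma_{a^*,\nu^*}\otimes\tau_{re^{i\omega},\nu}\big)\,d\omega ,
\]
which gives the first claim. For $\nu\le\nu^*$, the state $\sigma_{a^*,\nu^*}$ is a mixture over $a$ of the states $\sigma_{a,\nu}$. This is trivial if $\nu=\nu^*$. Otherwise $\nu$ is unknown, and we apply (\ref{mix}) to each discarded mode whose number parameter is lowered. Hence $\E_{r,\nu}\psi$ is an average of rejection probabilities of $T$ at states with parameters $(r,\nu)$.
\end{proof}

Thus (\ref{goal}) has become the classical inequality $\E_{r^*,\nu^*}\psi\le\E_{r^*,\nu^*}\ph$. We verify it, together with the level of $\ph$, for each of the four types.

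\section{Testing the mean parameter}

\subsection{Known number parameter: (H-1) and (H-3)}

By Lemma \ref{count}, the ratio $p_{r,N}/p_{R,N}$ is nonincreasing in $X$ for $r\le R$, and nondecreasing for $r\ge R$. We apply Lemma \ref{sign} under $p_{R,N}$, with this ratio as $f$. Its last claim shows that $\ph$ has level $\alpha$. Lemma \ref{freeze} gives $\E_{R,N}\psi\le\alpha$, so case (i) gives (\ref{goal}). \qed

\begin{rem}
Coherent states ($N=0$) are covered as well. Then $P_{r,0}(k)=e^{-r^2}r^{2k}/k!$. For $R>0$, the ratio is proportional to $(r/R)^{2X}$ and the proof is unchanged. For $R=0$, we have $\psi(0)\le\alpha=\ph(0)$ and $\ph=1$ elsewhere.
\end{rem}

\subsection{Unknown number parameter: the $t$ test for (H-2) and (H-4)}

By (\ref{law}), $p_{r,N}(k)$ is proportional to $q_N^S\,h_X(x)$ with $x=r^2/(N(N+1))$. For $r=0$ it is constant on each $\Omega_s$, so $\ph$ has level $\alpha$.

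For $N\le N^*$ and $r>0$, Lemma \ref{freeze} gives $\E_{0,N}\psi\le\alpha\le\E_{r,N}\psi$. The right side is continuous in $r$, since it is $e^{-r^2/N}$ times an everywhere convergent power series in $r^2$. Hence $\E_{0,N}\psi=\alpha$, that is,
\[
\sum_{s\ge0}q^s\sum_{k\in\Omega_s}(\psi(k)-\alpha)=0\qquad(0<q\le q_{N^*}).
\]
All coefficients vanish, so $\psi$ has mean $\alpha$ on every $\Omega_s$. On $\Omega_s$, the alternative $p_{r^*,N^*}$ is a positive multiple of $h_X(x^*)$, which is nondecreasing in $X$. Apply Lemma \ref{sign}(i) on each $\Omega_s$ and sum over $s$ to obtain (\ref{goal}). \qed

\section{Testing the number parameter}

\subsection{One sample: the $\chi^2$ test for (H-5) and (H-6)}

The ratio $p_{0,N}/p_{0,N_0}$ is proportional to $(q_N/q_{N_0})^X$. It is nonincreasing in $X$ for $N\le N_0$, so $\ph$ has level $\alpha$ by Lemma \ref{sign}. It is increasing for $N=N^*$. Since $N_0<N^*$, Lemma \ref{freeze} gives $\E_{0,N_0}\psi\le\alpha$, and Lemma \ref{sign}(i) gives (\ref{goal}). \qed

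\subsection{Two samples: the $F$ test for (H-7) and (H-8)}

Here $p_{0,\nu}(k)$ is proportional to $q_M^Xq_N^{S-X}$. For $M=N$ it is constant on each $\Omega_s$, so $\ph$ has level $\alpha$. The power series
\[
D(u,v)=\sum_k(\psi(k)-\alpha)\,u^{X}v^{S-X}
\]
converges for $|u|,|v|<1$, and $D(q_M,q_N)$ is a positive multiple of $\E_{0,\nu}\psi-\alpha$. Put $\varepsilon=\min(q_{M^*},q_{N^*})$. By Lemma \ref{freeze}, on the square $(0,\varepsilon)^2$ we have $D\le0$ on the diagonal and $D\ge0$ off it. By continuity, each diagonal point is a zero and a minimum of $D$. Hence, for $0<q<\varepsilon$,
\begin{align*}
0&=D(q,q)=\sum_sq^s\sum_{k\in\Omega_s}(\psi(k)-\alpha),\\
0&=q\,\frac{\partial D}{\partial u}(q,q)=\sum_sq^s\sum_{k\in\Omega_s}X(k)(\psi(k)-\alpha).
\end{align*}
So $\psi$ satisfies (\ref{moments}) on every $\Omega_s$. On $\Omega_s$, the alternative is a positive multiple of the convex function $(q_{M^*}/q_{N^*})^X$. Apply Lemma \ref{sign}(ii) on each $\Omega_s$ and sum over $s$ to obtain (\ref{goal}). This completes the proof of Theorem \ref{main}. \qed

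\begin{rem}\label{gamma}
The $F$ test is written in \cite{KH} with one randomization constant for both $c_1$ and $c_2$. In general two are needed. For (H-7) with $m=1$, $n=2$ and $s=2$, the values $X=0,1,2$ have probabilities $\frac12,\frac13,\frac16$. If $\alpha<\frac16$, the two-sided shape and (\ref{moments}) force $\ph$ to take the values $4\alpha/3$, $0$ and $2\alpha$. Theorem \ref{main} holds for every two-sided $\ph$, including those with equal constants when they exist.
\end{rem}

\section{Conclusion}

All eight optimality results follow from the mixing identity (\ref{mix}), the phase average (\ref{phase}), the formula (\ref{law}) and one comparison of signs. The Hunt-Stein theorem becomes unnecessary because the classical competitor $\psi$ may depend on the alternative, and needs to satisfy the constraints only for number parameters below it. The same freedom gives optimality at every value of the discarded means. The version of (H-2) with $H_0:|\theta|\le R_0$ and $R_0>0$, which is left open in \cite{KH}, is not settled by this argument.

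\end{document}
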